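# THE COST OF SAMPLING AT THE TRUST-REGION RADIUS: LOWER BOUNDS IN THE DIMENSION AND THE CONVEX CASE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Garmanjani, Júdice, and Vicente proved that derivative-free trust-region methods drive the gradient of a smooth function of $n$ variables below $\epsilon$ in $\mathcal O(n^2\epsilon^{-2})$ evaluations. We study how far this bound can be improved, for large $n$ and small $\epsilon$. We consider deterministic implementations that reproduce affine functions, sample polynomially many well-spaced points at the scale of the trust region, and enlarge the radius after a success.

For fixed algorithmic parameters, the best complexity achievable by a choice of sample sets is of exact order $n^2\epsilon^{-2}/\log n$. If the criticality and acceptance thresholds are tuned to the dimension, order $n^{3/2}\epsilon^{-2}/\sqrt{\log n}$ is still required. For coordinate differences both lower bounds hold without the logarithm, so the known $n^2$ and $n^{3/2}$ upper bounds are sharp.

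Finally, with central coordinate differences and standard radius updates, the order $n^2\epsilon^{-2}$ is attained on a convex function with a minimizer at distance one from the starting point, provided $\epsilon\ge e^{-\sqrt n}$.

**Keywords:** Derivative-free optimization, trust-region methods, lower complexity bounds, sample sets, convexity.

**AMS Subject Classification (2020):** 90C56, 90C60, 90C30.

## 1. Introduction

### 1.1. Sampling in trust-region methods for DFO

In derivative-free optimization (DFO), the trust-region radius $\Delta$ has two roles. It limits the step, and it sets the distance between the points from which the model is built [6, 7]. A model obtained from $\mathcal O(n)$ well-placed points has a gradient error of $\mathcal O(\sqrt n\Delta)$; see [1, 7]. A criticality test keeps $\Delta$ below a multiple $\lambda$ of the norm of the model gradient.

The factor $\sqrt n$ enters the complexity analysis squared. That analysis allows for the worst model error and the least admissible decrease at every iteration. It does not tell us whether one function can produce both throughout a run, or whether a good choice of sample points can prevent this.

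### 1.2. The dimension in worst case complexity bounds

Garmanjani, Júdice, and Vicente [12] derived worst case complexity (WCC) bounds of $\mathcal O(n\epsilon^{-2})$ iterations and $\mathcal O(n^2\epsilon^{-2})$ evaluations. Chaudhry and Scheinberg [4] obtained the same evaluation bound for a geometry-correcting method. Chaudhry, Scheinberg, and Sun [5, Corollary 2.10] reduced it to $\mathcal O(n^{3/2}\epsilon^{-2})$ by taking, in our notation, $\lambda=n^{-1/2}$. The order $n\epsilon^{-2}$ has been reached by sampling at a scale much smaller than $\Delta$ (Davar and Grapiglia [8, 9]) and by working in random subspaces [4].

Less is known from below. The examples of Cartis, Gould, and Toint [3] concern the power of $\epsilon$. Xia and Yuan [19] proved that every algorithm needs order $n\epsilon^{-2}$ evaluations when $n$ is at least of order $\epsilon^{-2}\log(1/\epsilon)$. For direct search, Dodangeh, Vicente, and Zhang [11] showed that no positive spanning set improves the factor $n^2$ in the known upper bound, which is a statement about the bound and not about actual runs. We are not aware of a lower bound superlinear in $n$ for the methods of [5, 12].

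For convex functions, the conclusions of [12] suggest proving a bound with the power $\epsilon^{-1}$. Such bounds exist for related methods [8, 9, 10], with constants that involve the size of the initial level set. For the gradient method, the initial distance to a minimizer is enough [16].

### 1.3. The contribution of this paper

We prove three results, for $n$ sufficiently large and $\epsilon$ sufficiently small.

First, every deterministic implementation of Algorithm 2.1 below that samples at the scale of the trust region (Assumption 2.1) needs, in the worst case, at least a multiple of
$$\Big(\frac{\lambda n^2}{\log n}+\frac n\lambda\Big)\epsilon^{-2}$$
evaluations. The sample sets may be chosen adaptively, and old points may be reused. No relation between $n$ and $\epsilon$ is required. For coordinate differences the logarithm can be omitted, so the bounds of [12] and of [5, Corollary 2.10] are both attained.

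Secondly, the logarithm cannot be omitted in general. With fixed parameters, forward differences along a suitable cyclic list of orthonormal bases need only $\mathcal O(n^2\epsilon^{-2}/\log n)$ evaluations. Within our class, the choice of sample sets thus improves the bound of [12] by exactly a factor of $\log n$.

Thirdly, for central coordinate differences, with radii that are halved and doubled, we construct convex functions that require order $n^2\epsilon^{-2+C/\sqrt n}$ evaluations whenever $\epsilon\ge2^{-n/6}$. A minimizer lies at distance one from the starting point. Any bound with the power $\epsilon^{-1}$ in terms of the initial distance must therefore have a constant at least exponential in $n$.

Section 2 describes the algorithm and the tools. The three results are proved in Sections 3, 4, and 5, and Section 6 contains some conclusions.

Norms are Euclidean unless indicated, $B(x;\Delta)$ is a closed ball, and $e_1,\dots,e_n$ are the coordinate vectors. The letters $c$ and $C$ denote positive constants that may change from line to line. Like those implied by $\mathcal O(\cdot)$, they never depend on $n$, $\epsilon$, or $f$.

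## 2. The algorithm and its models

Let $\mathcal F_n$ be the set of functions $f:\mathbb R^n\to\mathbb R$ with $1$-Lipschitz gradient and $f(x_0)-\inf f\le1$. We count the iterations, and the distinct points evaluated, until an iterate with $\|\nabla f(x_k)\|\le\epsilon$ is reached.

### 2.1. The algorithm

At iteration $k$ one has a model $m_k$ with gradient $g_k$ at $x_k$. We call it *certified* if the implementation has verified that it is fully linear [7]. The following is [12, Algorithm 3.1] with the classical ratio $\rho_k$.

**Algorithm 2.1. Derivative-free trust-region method**

**Initialization:** Choose $0\le\eta_0\le\eta_1<1$ with $\eta_1>0$, $0<\gamma<1<\gamma_{inc}$, $\lambda>\beta>0$, and $0<\Delta_0\le\Delta_{max}$. Build $m_0$ at $x_0$ and repeat the following for $k=0,1,\dots$

**Step 1 (criticality):** If $\Delta_k>\lambda\|g_k\|$, the iteration is *critical*. In this case set $x_{k+1}=x_k$, build a certified model $m_{k+1}$ on $B(x_k;\gamma\Delta_k)$, set
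$$\Delta_{k+1}=\min\{\Delta_k,\max\{\gamma\Delta_k,\beta\|g_{k+1}\|\}\},$$
and end the iteration.

**Step 2 (trial step):** Compute $s_k$, with $\|s_k\|\le\Delta_k$, giving a fraction of the Cauchy decrease. If $m_k$ is affine, take $s_k=-\Delta_kg_k/\|g_k\|$. Let
$$\rho_k=\frac{f(x_k)-f(x_k+s_k)}{m_k(x_k)-m_k(x_k+s_k)}.$$

**Step 3 (update):**
- If $\rho_k\ge\eta_1$, the iteration is *successful*. Set $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}=\min\{\gamma_{inc}\Delta_k,\Delta_{max}\}$.
- If $\rho_k<\eta_1$ and $m_k$ is certified, set $\Delta_{k+1}=\gamma\Delta_k$ and accept the step if and only if $\rho_k\ge\eta_0$.
- Otherwise keep the iterate and the radius, and require $m_{k+1}$ to be certified.

**Step 4 (new model):** Build $m_{k+1}$, possibly sampling new points.

The cap $\Delta_{k+1}\le\Delta_k$ in Step 1 comes from [6] and is used in the proof of [12, Theorem 3.3]. It is never active in our examples. The framework of [12] also allows the radius to stay unchanged after a success. Our lower bounds use its enlargement, but only at iterations with $\rho_k\ge1$.

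### 2.2. Sampling at the scale of the trust region

Apart from determinism, we restrict the implementation only through its behavior on affine functions.

**Assumption 2.1.** *The implementation is deterministic and accesses $f$ only through its values. There is a constant $\theta\ge2$ such that, whenever $f$ is affine and nonconstant, the following hold for all $k$.*

1. *The model $m_k$ coincides with $f$.*
2. *At most $n^\theta$ new points $y\ne x_k$ are sampled to build $m_k$. They satisfy $\Delta_k/\theta\le\|y-x_k\|\le\theta\Delta_k$, and no ball of radius $\Delta_k/\theta$ contains more than $\theta$ of them.*
3. *If $m_k$ is certified, then $B(x_k;\theta\Delta_k)$ contains at least $n+1$ evaluated points, old or new.*

Points 1 and 3 hold for the usual interpolation, regression, and minimum Frobenius norm models. Point 2 holds, with $\theta$ depending only on $\Lambda$, if the new points belong to a linear or quadratic interpolation set that contains $x_k$ and is $\Lambda$-poised in $B(x_k;\Delta_k)$. Indeed, Markov's inequality bounds the gradients of the Lagrange polynomials by $4\Lambda/\Delta_k$, so the points are at least $\Delta_k/(4\Lambda)$ apart.

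The simplest examples are *difference models*. Given an orthonormal basis $u_1,\dots,u_n$, one takes $m_k(x_k+s)=f(x_k)+g_k^\top s$, where $u_i^\top g_k$ is the forward or central difference quotient along $u_i$ with increment $t_k$. Here $t_k=\gamma\Delta_{k-1}$ after a critical iteration and $t_k=\Delta_k$ otherwise, so $\gamma\Delta_k\le t_k\le\Delta_k$. These models are always certified and satisfy Assumption 2.1 with $\theta=2/\gamma$. For $f\in\mathcal F_n$,
$$|u_i^\top(g_k-\nabla f(x_k))|\le\Delta_k/2,\qquad i=1,\dots,n.\tag{1}$$

### 2.3. Two tools

The first tool is the interpolation theorem of Taylor, Hendrickx, and Glineur [17].

**Theorem 2.1.** *Let $(y_a,F_a,G_a)\in\mathbb R^n\times\mathbb R\times\mathbb R^n$ be finitely many triples. There is a convex function with $L$-Lipschitz gradient that has value $F_a$ and gradient $G_a$ at each $y_a$ if and only if*
$$F_a-F_b-G_b^\top(y_a-y_b)\ge\frac1{2L}\|G_a-G_b\|^2\quad\text{for all }a,b.$$

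It implies an extension result with a dimension-free constant, of the type first proved by Wells [18].

**Corollary 2.1.** *Suppose that $\|G_a-G_b\|\le A\|y_a-y_b\|$ and $|F_a-F_b-G_b^\top(y_a-y_b)|\le A\|y_a-y_b\|^2$ for all $a,b$. Then the triples are interpolated by a function with $17A$-Lipschitz gradient.*

*Proof:* Add to the data the values and gradients of $2A\|x\|^2$. The left-hand side in Theorem 2.1 becomes at least $A\|y_a-y_b\|^2$, and the gradients differ by at most $5A\|y_a-y_b\|$. Apply the theorem with $L=13A$ and subtract $2A\|x\|^2$. ∎

The second tool is Lévy's inequality [14]. If $z$ is uniform on the unit sphere of $\mathbb R^d$ and $\phi$ is $1$-Lipschitz with median $\bar\phi$, then
$$\mathbb P(\phi(z)\le\bar\phi-t)\le e^{-(d-2)t^2/2},\qquad t>0.\tag{2}$$

## 3. A lower bound for all sampling rules

We run the method on an affine function with a small slope. We then add a function that vanishes at every evaluated point but has a large gradient at every iterate. The principle of such resisting constructions is classical [15], and the scale $\sqrt{\log n/n}$ that appears is familiar from the geometry of intersections of slabs [2, 13].

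In this section Assumption 2.1 is in force, the origin is placed at $x_0$, and constants depend only on $\theta,\gamma,\gamma_{inc},\Delta_0$.

### 3.1. The run on an affine function

Let $f_0(x)=-Ge_1^\top x$ with $G>0$, and suppose that $\delta=\lambda G<\Delta_0$. Consider the infinite run on $f_0$, and let $k_0$ be its first non-critical iteration.

**Lemma 3.1.** *For $k<k_0$, one has $x_k=0$ and $\Delta_k=\gamma^k\Delta_0>\delta$. For $k\ge k_0$, one has $\gamma\delta<\Delta_k\le\gamma_{inc}\delta$. Every non-critical iteration is successful, with $s_k=\Delta_ke_1$ and $\Delta_k\le\delta$. There is a constant $q$ such that any $q$ consecutive iterations from $k_0$ on include a critical one and a successful one.*

*Proof:* Since $m_k=f_0$, iteration $k$ is critical exactly when $\Delta_k>\delta$. Otherwise $s_k=\Delta_ke_1$ and $\rho_k=1$. A critical iteration replaces $\Delta_k$ by $\max\{\gamma\Delta_k,\beta G\}$, where $\beta G<\delta$. A successful one replaces it by $\min\{\gamma_{inc}\Delta_k,\Delta_{max}\}$, where $\Delta_{max}>\delta$. This gives the bounds on the radii. Within $(\gamma\delta,\gamma_{inc}\delta]$, a bounded number of consecutive updates of either kind takes the radius across $\delta$. ∎

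Let $Y$ be the set of all points evaluated in this run. Write $y^\perp$ for the component of $y$ orthogonal to $e_1$, and define the $1$-Lipschitz function
$$r(y)=\delta+\|y^\perp\|.$$
The set $Y$ is sparse at the scale $r$.

**Lemma 3.2.** *There are constants $\alpha\in(0,1/2)$ and $M\in\mathbb N$ such that each ball $B(y;\alpha r(y))$ contains at most $M$ points of $Y$. For $R\ge\delta$ and $j=0,1,\dots$, the ball $B(jRe_1;R)$ contains $\mathcal O(n^\theta R/\delta)$ points of $Y$.*

*Proof:* Take $\alpha=1/[4\theta(\theta+1/\gamma)]$. Any $z$ in the first ball has $r(z)\ge r(y)/2$. If this ball contains an iterate, its diameter is at most $4\alpha\delta\le\gamma\delta$, so it contains only one.

Suppose it contains a point $z$ sampled for $m_k$. Then $r(z)\le(\theta+1/\gamma)\Delta_k$, so $\alpha r(y)\le\Delta_k/(2\theta)$. Hence the ball contains at most $\theta$ points sampled for this $k$, and it remains to count the possible indices.

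If $k\ge k_0$, then $\|x_k-y\|\le2\theta\gamma_{inc}\delta$, which holds for $\mathcal O(1)$ indices by Lemma 3.1. If $k<k_0$, then $\Delta_k/(2\theta)\le\|y\|\le2\theta\Delta_k$, which also holds for $\mathcal O(1)$ indices.

The second ball contains $\mathcal O(R/\delta)$ iterates and receives sample points from $\mathcal O(R/\delta)$ indices $k\ge k_0$. A point $z$ sampled for $k<k_0$ satisfies $\Delta_k/\theta\le\|z\|\le\theta\Delta_k$. If $j\ge2$, norms in the ball vary by a factor of at most $3$, which leaves $\mathcal O(1)$ such indices. If $j\le1$, then $\delta<\Delta_k\le2\theta R$, which leaves $\mathcal O(1+\log(R/\delta))$. ∎

### 3.2. Hiding a gradient

Set
$$R=\delta\sqrt{n/\log n},\qquad Y_j=Y\cap B(jRe_1;R).$$
For large $n$, each $Y_j$ contains an iterate and has at most $n^{\theta+1}$ points. We first treat one ball at a time, which keeps $\epsilon$ out of the logarithm.

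**Lemma 3.3.** *For large $n$ and each $j$, there are a unit vector $v_j\perp e_1$ and a function $w_j$ with $C$-Lipschitz gradient such that*
$$w_j(y)=0,\qquad\|\nabla w_j(y)-Rv_j\|\le C\delta\qquad\text{for all }y\in Y_j.$$

*Proof:* Let $\alpha'=\alpha/(2M)$, and link $y,z\in Y_j$ when $\|y-z\|\le\alpha'\max\{r(y),r(z)\}$. Along a chain of at most $M$ links starting at $y$, the function $r$ stays below $(1-\alpha')^{-M}r(y)\le2r(y)$. The chain therefore stays in $B(y;\alpha r(y))$. A connected component with more than $M$ points would put $M+1$ points in such a ball. By Lemma 3.2, every component thus has at most $M$ points.

For each component, choose an orthonormal basis of the span of the differences of its points. These basis vectors and the vectors $y^\perp$, $y\in Y_j$, form a list of at most $2n^{\theta+1}$ vectors.

Let $v$ be uniform on the unit sphere of $e_1^\perp$, and let $t^2=4(\theta+2)(\log n)/n$. By (2), each vector $a$ of the list has $|v^\top a|>t\|a\|$ with probability at most $2n^{-\theta-2}$. Hence some $v_j$ satisfies
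$$R|v_j^\top a|\le C\delta\|a\|\quad\text{for every }a\text{ in the list}.$$

For $y\in Y_j$, let $F_y=Rv_j^\top y$. Let $G_y$ be the orthogonal projection of $Rv_j$ onto the span associated with the component of $y$. Then
$$|F_y|\le C\delta\|y^\perp\|\le Cr(y)^2,\qquad\|G_y\|\le C\delta.\tag{3}$$

If $y$ and $z$ are in the same component, then $G_y=G_z$ and $F_y-F_z=G_z^\top(y-z)$. Otherwise $\|y-z\|>\alpha'\max\{r(y),r(z)\}\ge\alpha'\delta$, and (3) gives both inequalities of Corollary 2.1 with a constant $A$. Let $b$ be the resulting interpolant, and take $w_j(x)=Rv_j^\top x-b(x)$. ∎

We now join these functions along the path of the iterates.

**Lemma 3.4.** *There is a constant $C_1$ such that, for large $n$, some function $u$ has the following properties. Its gradient is $C_1$-Lipschitz, $|u|\le C_1R^2$ everywhere, $u=0$ on $Y$, and $\|\nabla u(x_k)^\perp\|\ge R/2$ for all $k$.*

*Proof:* Replacing $(v_j,w_j)$ by $(-v_j,-w_j)$ when needed, we may assume that $v_j^\top v_{j+1}\ge0$ for all $j$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,\infty)$. Set
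$$\chi_j(x)=\chi(\|x-jRe_1\|/R),\qquad u=\sum_{j\ge0}\chi_jw_j.$$
Each term vanishes on $Y$, and at most two terms are nonzero near any point.

We have $\|\nabla\chi_j\|\le C/R$ and $\|\nabla^2\chi_j\|\le C/R^2$. Since $Y_j$ is nonempty, Lemma 3.3 gives $\|\nabla w_j\|\le CR$ and $|w_j|\le CR^2$ on $B(jRe_1;R)$. The product rule yields the first two properties.

At an iterate, $\nabla u=\sum_j\chi_j\nabla w_j$. At most two consecutive weights $\chi_j$ are nonzero, and one of them equals $1$. The vector $\sum_j\chi_jv_j$ is then orthogonal to $e_1$ and has norm at least $1$. Thus $\|\nabla u(x_k)^\perp\|\ge R-2C\delta$, which is at least $R/2$ for large $n$. ∎

### 3.3. Worst case complexity

It remains to make the function bounded below and to count.

**Theorem 3.1.** *There are positive constants $c,n_0,\epsilon_0$, depending only on $\theta,\gamma,\gamma_{inc},\Delta_0$, with the following property. Let $n\ge n_0$ and $0<\epsilon\le\epsilon_0$, and let the other parameters be arbitrary. For every implementation of Algorithm 2.1 satisfying Assumption 2.1, some $f\in\mathcal F_n$ requires at least $N$ iterations and $nN$ evaluations, where*
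$$N=c\Big(\frac{\lambda n}{\log n}+\frac1\lambda\Big)\epsilon^{-2}.$$
*For difference models in the coordinate basis, one can take $N=c(\lambda n+1/\lambda)\epsilon^{-2}$.*

*Proof:* In each case below we choose $G$ so that $G\le C\epsilon$ and $\delta=\lambda G\le C\epsilon$. Put $T=1/(4G)$. For small $\epsilon_0$, we have $\delta<\Delta_0$ and $\theta\Delta_0\le T$, and $T/\delta$ is as large as needed.

Let $K$ be the first index of the run on $f_0$ with $e_1^\top x_K\ge T/2$. Then $K\ge T/(2\delta)$. All points evaluated up to the construction of $m_K$ satisfy $e_1^\top y\le T$.

By Lemma 3.1, every interval of length $(q+1)\delta$ in $[0,T/2)$ contains $e_1^\top x_k$ for a critical iteration $k\in[k_0,K)$. The model $m_{k+1}$ is certified, so $n+1$ evaluated points lie within $\theta\gamma_{inc}\delta$ of $x_k$. Counting in disjoint slabs of width $C\delta$, this part of the run uses at least
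$$\frac{cT}{\delta}=\frac{c}{4\lambda G^2}\tag{4}$$
iterations and $n$ times as many distinct points.

Define $\omega:\mathbb R\to\mathbb R$ by $\omega(t)=-Gt$ for $t\le T$ and $\omega'(t)=\min\{0,-G+(t-T)/2\}$ for $t\ge T$. Its derivative is $1/2$-Lipschitz, and $\omega\ge-1/4-G^2$. Each function $f$ below agrees with $f_0$ on $\{y\in Y:e_1^\top y\le T\}$. By determinism it produces the same run up to the construction of $m_K$.

*Case 1: $\lambda\le1$.* Take $G=2\epsilon$ and $f(x)=\omega(e_1^\top x)$. The gradient has norm $2\epsilon$ at $x_0,\dots,x_K$, and (4) is of order $\lambda^{-1}\epsilon^{-2}$.

*Case 2: $\lambda\ge\sqrt{\log n/n}$.* Choose $\delta$ so that $R=8C_1\epsilon$, and let $G=\delta/\lambda$, which is at most $R$. Take
$$f(x)=\omega(e_1^\top x)+\frac{u(x)}{2C_1}.$$
Its gradient is $1$-Lipschitz, and $f(0)-\inf f\le1/4+G^2+R^2/2\le1$. By Lemma 3.4, $\|\nabla f(x_k)\|\ge2\epsilon$ for $k\le K$. Now (4) is of order $\lambda/\delta^2$, that is, of order $\lambda n\epsilon^{-2}/\log n$.

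The larger of the two terms in $N$ is always covered by one of these cases, which proves the first claim.

*Case 3: coordinate differences and $\lambda\ge n^{-1/2}$.* All increments in the run on $f_0$ exceed $\gamma\delta$. Fix a smooth $\psi$ supported in $[-\gamma,\gamma]$, with $\psi(0)=0$, $\psi'(0)>0$, and $|\psi''|\le1$. Take
$$\delta=\frac{2\epsilon}{\psi'(0)\sqrt{n-1}},\qquad G=\frac\delta\lambda,\qquad f(x)=\omega(e_1^\top x)+\delta^2\sum_{i=2}^n\psi(e_i^\top x/\delta).$$
The second term vanishes on $Y$ and is $\mathcal O(\epsilon^2)$ everywhere. Since $f$ is separable, it follows that $f\in\mathcal F_n$. Again $\|\nabla f(x_k)\|\ge2\epsilon$, and (4) is of order $\lambda n\epsilon^{-2}$. Together with Case 1, this proves the second claim. ∎

Fixing $\lambda$, or minimizing over it, gives the following.

**Corollary 3.1.** *Under the conditions of Theorem 3.1, the worst case number of evaluations is at least of order $n^2\epsilon^{-2}/\log n$ for fixed $\lambda$. It is at least of order $n^{3/2}\epsilon^{-2}/\sqrt{\log n}$ for every choice $\lambda=\lambda(n,\epsilon)$. For coordinate differences, these orders are $n^2\epsilon^{-2}$ and $n^{3/2}\epsilon^{-2}$.*

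The method in [5, Corollary 2.10] has no criticality step. It rejects the step and reduces the radius when $\|g_k\|<\eta_2\Delta_k$. Its run on $f_0$ satisfies Lemma 3.1 with $\lambda=1/\eta_2$ and $\gamma_{inc}=1/\gamma$, rejected iterations taking the place of critical ones. The additional trial points lie on the first axis. Cases 1 and 3 therefore apply to it in the coordinate basis, and no choice of $\eta_2$ improves its bound of $\mathcal O(n^{3/2}\epsilon^{-2})$.

## 4. A sampling rule that attains the lower bound

In this section all algorithmic parameters are fixed, and constants may depend on them.

### 4.1. The sample sets

By (1), the error of a difference model lies in a cube aligned with the basis. The model detects whatever part of the gradient lies outside this cube. We look for a short list of bases such that no vector is close to more than half of the corresponding cubes. Let
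$$\tau=\frac1{10}\sqrt{\frac{\log n}n},\qquad\zeta=n^{-1/10},\qquad P=\lceil n^{1/4}\rceil.$$

**Lemma 4.1.** *For large $n$, there are orthogonal matrices $U_1,\dots,U_P$ such that every unit vector $v$ satisfies*
$$\operatorname{dist}(U_j^\top v,[-\tau,\tau]^n)\ge\zeta$$
*for at least half of the indices $j$.*

*Proof:* The function $\phi(z)=\operatorname{dist}(z,[-\tau,\tau]^n)$ is $1$-Lipschitz. Let $z=\xi/\|\xi\|$, with $\xi$ standard Gaussian. Each event $|\xi_i|\ge0.4\sqrt{\log n}$ has probability $n^{-0.08+o(1)}$. With probability tending to one, at least $n^{0.9}$ of these independent events occur and $\|\xi\|\le2\sqrt n$.

The corresponding coordinates then satisfy $|z_i|\ge2\tau$, so $\phi(z)\ge\tau n^{0.45}\ge3\zeta$. For large $n$, the median of $\phi$ is thus at least $3\zeta$, and (2) gives
$$\mathbb P(\phi(z)<2\zeta)\le e^{-n^{4/5}/4}.$$

Draw the $U_j$ independently from the Haar measure. For a fixed $v$, the probability that $\phi(U_j^\top v)<2\zeta$ for more than half of the indices is at most
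$$2^Pe^{-Pn^{4/5}/8}\le e^{-n^{21/20}/9}.$$
The sphere has a $\zeta$-net with at most $(3/\zeta)^n=e^{\mathcal O(n\log n)}$ points. By a union bound, some choice of matrices works for all points of the net with $2\zeta$ in place of $\zeta$. The Lipschitz property of $\phi$ completes the proof. ∎

**Algorithm 4.1.** Apply Algorithm 2.1 with forward difference models along the columns of $U_j$. Start with $j=1$, and advance $j$ cyclically after each successful iteration.

The matrices are chosen once for each $n$, so this method is deterministic and satisfies Assumption 2.1.

### 4.2. Worst case complexity

Let $f\in\mathcal F_n$ and $\epsilon\in(0,1)$. Let $\bar k\le\infty$ be the first index with $\|\nabla f(x_{\bar k})\|\le\epsilon$. The next lemma follows the argument of [12, Section 3].

**Lemma 4.2.** *For every finite $k\le\bar k$, one has $\Delta_k\ge c\epsilon/\sqrt n$. If $S$ of the first $k$ iterations are successful, then $k\le C(S+1+\log(n/\epsilon))$.*

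*Proof:* By (1), $\|g_k-\nabla f(x_k)\|\le\sqrt n\Delta_k/2$. At a non-critical iteration this gives $\rho_k\ge1-\sqrt n\Delta_k/\|g_k\|$. Any iteration that is not successful therefore has
$$\|g_k\|\le\max\{1/\lambda,\sqrt n/(1-\eta_1)\}\Delta_k,$$
and so $\|\nabla f(x_k)\|\le C\sqrt n\Delta_k$. Only these iterations reduce the radius, and $\Delta_{k+1}\ge\gamma\Delta_k$. The first claim follows.

Only successful iterations increase the radius, by a factor of at most $\gamma_{inc}$. Hence $\mathcal O(S+1+\log(n/\epsilon))$ iterations multiply it by $\gamma$. Every remaining iteration that is not successful is critical with $\Delta_{k+1}\le\beta\|g_{k+1}\|$. It is therefore followed by a non-critical iteration, and those have been counted. ∎

The gain comes from counting successful iterations in groups of $P$.

**Theorem 4.1.** *For fixed parameters, large $n$, any $\epsilon\in(0,1)$, and any $f\in\mathcal F_n$, Algorithm 4.1 takes $\mathcal O(n\epsilon^{-2}/\log n)$ iterations and $\mathcal O(n^2\epsilon^{-2}/\log n)$ evaluations.*

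*Proof:* Let $k_1<\dots<k_P<\bar k$ be consecutive successful iterations. They use each matrix once. Each of them decreases $f$ by at least $\eta_1\|g_k\|\Delta_k\ge\eta_1\Delta_k^2/\lambda$. We claim that together they decrease $f$ by at least $cP\tau^2\epsilon^2$.

Let $D=\sum_i\Delta_{k_i}$. If $D\ge P\tau\epsilon/4$, the claim follows from $\sum_i\Delta_{k_i}^2\ge D^2/P$.

Suppose that $D<P\tau\epsilon/4$. Then $\Delta_{k_i}\le\tau\epsilon$ for at least $3P/4$ indices. Each step accepted between two successes multiplies the radius by $\gamma$, so
$$\|x_{k_{i+1}}-x_{k_i}\|\le\Big(1+\frac{\gamma_{inc}}{1-\gamma}\Big)\Delta_{k_i}.$$
Put $p=\nabla f(x_{k_1})$. Since $P\tau=o(\zeta)$, for large $n$ and all $i$,
$$\|\nabla f(x_{k_i})-p\|\le CP\tau\epsilon\le\zeta\epsilon/2.$$

As $\|p\|>\epsilon$, Lemma 4.1 gives $\operatorname{dist}(U_j^\top p,[-\tau\epsilon,\tau\epsilon]^n)\ge\zeta\epsilon$ for at least half of the matrices. Thus at least $P/4$ iterations $k$ of the group use such a matrix and have $\Delta_k\le\tau\epsilon$. For these, (1) gives
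$$\|g_k\|\ge\operatorname{dist}\big(U_j^\top\nabla f(x_k),[-\tau\epsilon,\tau\epsilon]^n\big)\ge\zeta\epsilon/2.$$
By Lemma 4.2, each of them decreases $f$ by at least $c\zeta\epsilon^2/\sqrt n\ge c\tau^2\epsilon^2$. This proves the claim.

Since $f$ never increases along the iterates, there are at most $P+C\tau^{-2}\epsilon^{-2}$ successful iterations before $\bar k$. Lemma 4.2 bounds the total number of iterations, and each of them costs at most $n+1$ evaluations. ∎

**Corollary 4.1.** *Fix the parameters of Algorithm 2.1 and $\theta\ge2/\gamma$. For large $n$ and small $\epsilon$, the least worst case number of evaluations on $\mathcal F_n$, over all implementations satisfying Assumption 2.1, is of exact order $n^2\epsilon^{-2}/\log n$.*

## 5. The convex case

We now use central difference models in the coordinate basis, with $\Delta_0=1$, $\gamma=1/2$, and $\gamma_{inc}=2$. These radius parameters are the ones used in [12, Section 6]. The other parameters are arbitrary but fixed, and constants may depend on $\lambda$. Throughout, $n$ is large and $2^{-n/6}\le\epsilon<1/16$.

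We construct a convex function with $2$-Lipschitz gradient, whose norm exceeds $2\epsilon$ at the iterates, and divide it by $2$ at the end. The iterates first move far from the minimizer while losing little function value. They then descend almost orthogonally to the gradient. As in [3], we prescribe the run and then interpolate, but here we must also prescribe all sample values while preserving convexity.

### 5.1. The iterates

Let $m$ be the largest power of $2$ with $3m\le n$, so that $m>n/6$. Group the first $3m$ coordinates in triples. Take the rows of a Hadamard matrix of order $m$, repeat each entry three times, pad with zeros, and normalize. This gives orthonormal vectors $v_0,\dots,v_{m-1}$ that are constant on each triple and satisfy $\|v_j\|_\infty\le\sqrt{2/n}$. Write $\xi_j=v_j^\top x$.

Set
$$\mu=\frac{\sqrt n}{500},\qquad\sigma=\frac{2+6/\lambda}{\mu},\qquad\nu=\sqrt{2+4(1-\sigma)^2}.$$
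For large $n$, we have $\mu\ge2$, $\sigma\le1/2$, and $\sqrt3\le\nu\le\sqrt6$. Define
$$h_j=2^{1-j}h_1,\qquad b_j=h_j/\nu,\qquad a_j=\mu b_j,$$
where $h_1$ is the integer power of $2$ for which $a_1\in(1/8,1/4]$. For large $n$, $h_1\le1/4$. Let $J$ be the largest index with $a_J>2\epsilon$. Then
$$a_J\le4\epsilon,\qquad2^{J-1}\ge\frac1{32\epsilon},\qquad J+2\le\log_2(1/\epsilon)\le m.\tag{5}$$

Consider
$$\varphi(x)=\sum_{j=1}^J\psi_j(\xi_j),\qquad\psi_j(0)=0,\qquad\psi_j'(t)=\min\{a_j,\max\{0,t\}\}.$$
This function is convex, has $1$-Lipschitz gradient, and is minimized at the origin. Define the following vectors, with $\|d_j\|=h_j$:
$$d_j=b_j\big(-v_{j-1}-v_j+2(1-\sigma)v_{j+1}\big),\qquad1\le j<J,$$
$$d_J=b_J\big(-v_{J-1}-\sigma v_J+\sqrt{\nu^2-1-\sigma^2}\,v_{J+1}\big).$$

After a translation, the starting point is $x_0=v_1$. The *planned points* start at $x_0$, in stage $1$, and a point $x$ of stage $j$ is followed by $x+d_j$. For $j<J$, the first point so obtained with $\xi_j\le a_j-b_j$ opens stage $j+1$. Stage $J$ ends at its last point with $\xi_J\ge a_J$.

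For a point $x$ of stage $j$, put $p(x)=\nabla\varphi(x)$ and $g(x)=-d_j/\lambda$. These will be the true gradient and the model gradient.

**Lemma 5.1.** *Stage $J$ has at least $cn\epsilon^{-2+2\sigma}$ points. For a planned point $x$ of stage $j$, the following hold.*

1. *$\|p(x)\|>2\epsilon$, and both $\|p(x)\|_\infty$ and $\|g(x)\|_\infty$ are at most $b_j/100$.*
2. *If $x$ is not the last planned point, then $\varphi(x)-\varphi(x+d_j)\ge h_j^2/\lambda$.*
3. *If $x'$ belongs to a later stage, then $\|p(x)-p(x')\|\ge b_j$.*

*Proof:* Let $\Xi_j$ be the value of $\xi_j$ at the start of stage $j$. For $j<J$, this stage takes at least $(\Xi_j-a_j)/b_j$ steps, so $\Xi_{j+1}\ge2(1-\sigma)(\Xi_j-a_j)$. Since $\Xi_1=1$ and $2(1-\sigma)\ge1$, induction gives
$$\Xi_j\ge[2(1-\sigma)]^{j-1}\Big(1-\sum_{i<j}a_i\Big)\ge\tfrac12[2(1-\sigma)]^{j-1}.$$
In particular $\Xi_j\ge4a_j$, and every stage $j<J$ takes at least $3\mu$ steps.

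The number of points of stage $J$ is at least
$$\frac{\Xi_J-a_J}{\sigma b_J}\ge\frac{3\mu\,\Xi_J}{4\sigma a_J}.$$
The stated count follows from (5), $\mu/\sigma\ge cn$, and $(1-\sigma)^J\ge4^{-\sigma J}\ge\epsilon^{2\sigma}$.

For Point 1, note that $\psi_j'(\xi_j)\ge a_J$ throughout stage $j$. A complete stage $i+1<J$ reduces $\xi_i$, initially below $a_i$, by at least $3\mu b_{i+1}>a_i$. Hence only the indices $j-1$, $j$, and $j+1$ contribute to $p(x)$ in stage $j$, and
$$\|p(x)\|_\infty\le\tfrac72a_j\sqrt{2/n}\le b_j/100.$$
Also, $\|g(x)\|_\infty\le6b_j/(\lambda\sqrt n)\le b_j/100$ for large $n$.

For Point 2, let $j<J$. The term $\psi_j$ decreases by at least $(a_j-2b_j)b_j$, the term $\psi_{j+1}$ increases by at most $(1-\sigma)a_jb_j$, and no other term increases. The net decrease is at least $(\sigma\mu-2)b_j^2=6b_j^2/\lambda\ge h_j^2/\lambda$. In stage $J$ the decrease is at least $\sigma\mu b_J^2\ge h_J^2/\lambda$.

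For Point 3, the last point of stage $j$ has $\xi_j\in(a_j-b_j,a_j]$. The next step thus reduces $\psi_j'(\xi_j)$ by exactly $b_j$. The claim follows because $\xi_j$ never increases from the start of stage $j$ on. ∎

### 5.2. The sample values

For a planned point $x\ne x_0$ of stage $j$, call $t$ *admissible* if $|t|\in\{0,h_j,2h_j,4h_j\}$. For $x_0$, call $t$ admissible if $|t|\in\{0,h_1,2h_1,4h_1,\dots,1\}$. All these nonzero values of $|t|$ are powers of $2$.

**Lemma 5.2.** *There is a convex function $\hat f$ with $2$-Lipschitz gradient, minimized at the origin, such that*
$$\nabla\hat f(x)=p(x),\qquad\hat f(x+te_i)=\varphi(x)+t\,e_i^\top g(x)+t^2/3$$
*for every planned point $x$, every admissible $t$, and every $i$.*

*Proof:* Let $Q$ be block diagonal, equal to $I-\frac13\mathbf 1\mathbf 1^\top$ on each triple and to $\frac23I$ on the remaining coordinates. Then $0\preceq Q\preceq I$ and $Qv_j=0$ for all $j$. The diagonal entries of $Q$ equal $2/3$, and the others are at most $1/3$ in absolute value.

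For $z=te_i$ with $t$ admissible, prescribe at $x+z$ the value and gradient
$$F=\varphi(x)+g(x)^\top z+\tfrac12z^\top Qz,\qquad G=p(x)+Qz.$$
Include also $x=0$, with $z=0$ and $g(0)=p(0)=0$. We verify Theorem 2.1 with $L=2$.

Take two pairs $(x,z)$ and $(x',z')$, with $z=te_i$ and $z'=t'e_{i'}$. Write $p,g,p',g'$ for the associated vectors, and set
$$W=(z-z')^\top Q(z-z'),\qquad E=g^\top z-g'^\top z'-p'^\top(z-z').$$
Since $Qx=Qx'=0$, Theorem 2.1 applied to $\varphi$ gives
$$F-F'-G'^\top(x+z-x'-z')\ge\tfrac12\|p-p'\|^2+\tfrac12W+E.$$
Moreover, $p-p'$ is orthogonal to the range of $Q$, so $\|G-G'\|^2\le\|p-p'\|^2+W$. It is therefore enough to show that
$$|E|\le\tfrac14(\|p-p'\|^2+W).\tag{6}$$

Let $s=\max\{|t|,|t'|\}$. Let $b$ be the larger of the values $b_j$ for the stages of $x$ and $x'$, counting $0$ for the origin. By Point 1 of Lemma 5.1, $|E|\le bs/25$.

Suppose that $z\ne z'$. If $i=i'$, then $|t-t'|\ge s/2$. If $i\ne i'$, then $W\ge\frac23(t^2+t'^2-|tt'|)\ge s^2/2$. In both cases $W\ge s^2/6$.

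- If $x$ and $x'$ are in the same stage, or one of them is the origin, then $b\le s$. Hence $|E|\le6W/25$.
- If they are in different stages, then $b\le\|p-p'\|$ by Point 3. Hence $|E|\le(\|p-p'\|^2+6W)/50$.

Suppose now that $z=z'$. Then $E=(g-g')^\top z$, which vanishes unless $z\ne0$ and the stages differ. In that case one of the two points is not $x_0$, so $s\le4\nu b\le10b$. Thus $|E|\le b^2/5\le\|p-p'\|^2/5$.

This proves (6) in all cases. The interpolant is convex with zero gradient at the origin, so it is minimized there. ∎

### 5.3. Worst case complexity

We can now check that the method follows the plan.

**Theorem 5.1.** *Consider Algorithm 2.1 with central coordinate differences, $\Delta_0=1$, $\gamma=1/2$, and $\gamma_{inc}=2$. There are positive constants $c,C,n_0$, depending only on $\lambda$, with the following property. For $n\ge n_0$ and $2^{-n/6}\le\epsilon<1/16$, some convex $f\in\mathcal F_n$, with a minimizer at distance $1$ from $x_0$, requires at least*
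$$c\,n\,\epsilon^{-2+C/\sqrt n}\ \text{ iterations}\qquad\text{and}\qquad c\,n^2\epsilon^{-2+C/\sqrt n}\ \text{ evaluations}.$$
*If also $\epsilon\ge e^{-\sqrt n}$, these numbers are at least of order $n\epsilon^{-2}$ and $n^2\epsilon^{-2}$.*

*Proof:* Run the method on $\hat f$. At a planned point $x$ of stage $j$, central differences with any positive admissible increment return $g(x)$, and $\lambda\|g(x)\|=h_j$. Since $\beta<\lambda$, critical iterations halve the radius until it equals $h_j$.

The step is then $d_j$, and the predicted decrease is $h_j^2/\lambda$. If $x$ is not the last planned point, Lemma 5.1 gives $\rho_k\ge1$. The method moves to the next planned point with radius $2h_j$, which is admissible there. As $\Delta_0=1$ is admissible at $x_0$, the method visits all planned points in order. At each of them $\|\nabla\hat f\|>2\epsilon$.

Each planned point uses at least $2n$ sample points. These are all distinct, since $x+z=x'+z'$ implies $W=0$, hence $z=z'$ and $x=x'$. Lemma 5.1 gives the counts, with $2\sigma=C/\sqrt n$.

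Finally, the run on $f=\hat f/2$ with parameters $(\lambda,\beta)$ is the run on $\hat f$ with parameters $(\lambda/2,\beta/2)$. Carrying out the construction for $\lambda/2$ completes the proof. ∎

Taking $\epsilon=2^{-n/6}$ gives the following.

**Corollary 5.1.** *Suppose that the method of Theorem 5.1 takes at most $A(n)\epsilon^{-1}$ iterations for all $\epsilon\in(0,1)$ and all convex $f\in\mathcal F_n$ with a minimizer within distance $1$ of $x_0$. Then $A(n)\ge2^{n/6-\mathcal O(\sqrt n)}$.*

This does not conflict with bounds that depend on the size of the initial level set. In our example, that set contains a point of norm at least $\Xi_J\ge c\epsilon^{-1+2\sigma}$.

## 6. Conclusions

The factors $n^2$ in [12] and $n^{3/2}$ in [5] are attained by actual runs with coordinate differences. With fixed parameters, the best deterministic rule for sampling at the scale of the trust region saves exactly a factor of $\log n$. For central coordinate differences, convexity and a nearby minimizer save at most a constant factor as long as $\log(1/\epsilon)\le\sqrt n$.

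These are lower bounds for a class of methods. The $\mathcal O(n\epsilon^{-2})$ methods of [4, 8, 9] lie outside it, and Theorem 3.1 shows that no choice of sample sets or thresholds inside it can match them.

Two questions remain open. For general sampling rules and the best $\lambda$, a factor of $\sqrt{\log n}$ separates our lower bound from the upper bound of [5]. We also do not know whether the convex example extends to bases that change along the iterations.
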